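# A Completeness Theorem for Lexicographic ω-Regular Supermartingales on Finitely Branching Countable Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kura and Unno arranged supermartingale certificates for almost-sure ω-regular properties in a hierarchy, and showed that two of its classes correspond exactly to positive and null recurrence. We characterise the three classes in between: lexicographic generalised Streett supermartingales (LexGSSMs), progress-measure supermartingales (PMSMs), and their lexicographic extension (LexPMSMs). On a finitely branching countable Markov chain, a certificate of prescribed dimensions exists if and only if a transience condition holds and a *record capacity* vanishes at infinity.

We then prove that this theorem is sharp. For computable finitely branching chains, the existence of a LexGSSM is $\Pi^0_3$-complete in each fixed dimension, and $\Sigma^0_4$-complete when the dimension is free. The latter problem is $\Sigma^1_1$-complete for computable chains with infinite branching, and $\boldsymbol\Sigma^1_2$-complete on standard Borel spaces. Hence no characterisation of the same kind survives the removal of either hypothesis.

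## 1 Introduction

### 1.1 Background and Motivation

A supermartingale certificate reduces a statement about the infinite runs of a probabilistic program to inequalities about single steps. For ω-regular properties, Abate, Giacobbe and Roy [2] introduced Streett supermartingales (SSMs). Kura and Unno [10] added generalised Streett supermartingales (GSSMs), distribution-valued ones (DVSSMs), and three vector-valued certificates. They ordered the corresponding classes of verifiable problems as follows:

$$\mathrm{SSM}\subsetneq\mathrm{GSSM}\subseteq\mathrm{PMSM}\subseteq\mathrm{LexPMSM}=\mathrm{LexGSSM}\subsetneq\mathrm{DVSSM}.$$

They also proved two completeness theorems. A GSSM exists exactly when the chain is positively recurrent with respect to the given Streett pair, and a DVSSM exists exactly when it is null recurrent.

*Limitations of existing work.* Neither theorem describes the vector-valued certificates, although these are the target of the synthesis algorithm in [10]. Abate, Giacobbe, Ichtchenko and Roy [1] have since obtained complete scalar certificates for countable chains, but these belong to different proof rules. Takisaka, Qing and Zhang [13] showed that a lexicographic certificate is a sequence of GSSMs, one for each block of a partition of the state space. It remains to say when a suitable partition exists.

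We therefore ask two questions. (1) Which recurrence property do the vector-valued certificates express? (2) For which chains can such a property be found at all?

### 1.2 Our Contributions

We answer the first question for finitely branching countable chains (Fig. 1), and show that both restrictions are necessary.

| Certificate | Exists exactly under | Source |
|---|---|---|
| DVSSM | null recurrence | [10] |
| LexGSSM of dimension $m$ | recurrence of order $m$ | Theorem 4.4 |
| PMSM, or LexPMSM of a given shape | $(D,c)$-recurrence for that shape | Theorem 4.4 |
| GSSM | positive recurrence (order 1) | [10] |

*Fig. 1. The power of the certificates on finitely branching countable chains.*

*Ideas behind the characterisation.* Assign levels in $\{1,\dots,m\}$ to some of the states. A step of a run is a *record* if its state has a level and no earlier state has a smaller one. The *capacity* of a finite set is the infimum of the expected number of records, over all assignments that cover the set. A chain has order $m$ if, besides a transience condition, disjoint finite sets have capacities tending to zero.

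This definition lets every finite set choose its own assignment. We show that such unrelated assignments can be truncated and glued into one certificate. Conversely, under finite branching, the assignment underlying a certificate can be made arbitrarily cheap by deleting finitely many states from it.

*Ideas behind the lower bounds.* We construct a finite chain from a tree. Each node must protect a target by giving a small level to one of several gates, and each gate is made expensive by one child of the node. This single construction yields all our lower bounds.

Our results are the following.

- We prove a completeness theorem for LexGSSMs, PMSMs and LexPMSMs of any prescribed dimensions on finitely branching countable chains (Theorem 4.4). On these chains, the completeness theorem for GSSMs is its one-dimensional case.
- We determine the complexity of the existence of a LexGSSM (Theorems 5.3, 5.6 and 5.7):

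| Chains | Fixed dimension $m$ | Some dimension |
|---|---|---|
| computable, finitely branching | $\Pi^0_3$-complete, $m\ge1$ | $\Sigma^0_4$-complete |
| computable | $\Sigma^1_1$-complete, $m\ge3$ | $\Sigma^1_1$-complete |
| standard Borel | $\boldsymbol\Sigma^1_2$-complete, $m\ge2$ | $\boldsymbol\Sigma^1_2$-complete |

- As by-products, both inclusions left non-strict above are strict (Corollary 5.4). Moreover, fixing one level per cell of a finite decidable partition loses power (Proposition 5.5), which settles a point raised in [10, Section 6.2].

## 2 Preliminaries

### 2.1 Markov Chains

A *Markov chain* is a Markov kernel $F$ on a measurable space $S$. We write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation over traces $s_0s_1\cdots$ with $s_0=x$. The *next-time operator* is $(\mathbb Xr)(x)=\mathbb E_x[r(s_1)]$. It acts componentwise on vectors and may take the value $\infty$.

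A chain is *countable* if $S$ is countable and discrete. It is *finitely branching* if every $F(x)$ has finite support. It is *computable* if $S=\mathbb N$, up to an effective coding, and its transition probabilities are uniformly computable reals.

### 2.2 ω-Regular Verification for Markov Chains

A trace satisfies a *Streett pair* $(A,B)$ of measurable sets if it visits $A$ finitely often or $B$ infinitely often. A Streett condition is a finite conjunction of pairs, and it is certified one pair at a time. A trace satisfies the *parity condition* of a measurable $p\colon S\to\{1,\dots,d\}$ if the least priority seen infinitely often is even.

Let $\mathrm{step}^{(A,B)}$ count the visits to $A$ strictly before the first visit to $B$, starting at time $0$. Following [10], the chain is *positively recurrent* for $(A,B)$ if $\mathbb E_x[\mathrm{step}^{(A,B)}]<\infty$ for all $x$. It is *null recurrent* if $\mathrm{step}^{(A,B)}$ is almost surely finite from every state. Null recurrence is equivalent to almost-sure satisfaction from every state [10, Lemma 3.3].

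A *GSSM* for $(A,B)$ is a measurable $r\colon S\to[0,\infty)$ with $r\ge\chi_A+\mathbb Xr$ outside $B$.

**Proposition 2.1** ([10, Proposition 3.4, Theorem 3.6]). *Let $e(x)=\mathbb E_x[\mathrm{step}^{(A,B)}]$. Every GSSM $r$ satisfies $e\le r$. If $e$ is finite everywhere, then $e$ is a GSSM.*

### 2.3 Lexicographic Supermartingales

For vectors $u,u'$, write $u\succ_{[l]}u'$ if $u_i\ge u'_i$ for all $i<l$ and $u_l\ge1+u'_l$. The following definition lets us treat all the vector-valued certificates together.

**Definition 2.2.** A *scheme* $(D,c)$ of dimension $m$ consists of a measurable *ceiling* $c\colon S\to\{0,\dots,m\}$ and a measurable set $D\subseteq\{c\ge1\}$. A *$(D,c)$-supermartingale* is a measurable $r\colon S\to[0,\infty)^m$ such that every state $x$ satisfies one of the following:

- (S1) $r(x)\succ_{[l]}(\mathbb Xr)(x)$ for some $l\le c(x)$;
- (S2) $x\notin D$, and $r_i(x)\ge(\mathbb Xr_i)(x)$ for all $i\le c(x)$.

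A *LexGSSM of dimension $m$* for $(A,B)$ is the case $D=A\setminus B$ and $c=m\,\chi_{S\setminus B}$. For $m=1$ this is a GSSM.

A *LexPMSM of shape $(m_1,\dots,m_d)$*, flattened as in [10, Section 5.3], is the case where $D$ is the set of states of odd priority and $c(x)=m_1+\dots+m_{p(x)}$. A *PMSM* has shape $(1,\dots,1)$.

## 3 Records and Recurrence

In this section we express certificates in terms of records. We then define the new recurrence property and compare it with positive and null recurrence. A scheme $(D,c)$ of dimension $m$ is fixed.

### 3.1 Level Maps and Records

**Definition 3.1.** A *level map* is a measurable $\lambda\colon S\to\{1,\dots,m,\infty\}$ with $\lambda\le c$ on its *domain* $\operatorname{dom}\lambda=\{\lambda<\infty\}$. It *covers* every subset of its domain. A time $n$ is a *record* of a trace, of level $\lambda(s_n)$, if

$$\lambda(s_n)\le\min\{\lambda(s_k),c(s_k)\}\qquad\text{for all }k\le n.$$

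Let $R_\lambda$ be the number of records. Put $\rho_\lambda(x)=\mathbb E_x[R_\lambda]$, and $\rho_\lambda(I)=\sum_{x\in I}\rho_\lambda(x)$ for finite $I$. The map is *valid* if $\rho_\lambda(x)<\infty$ for all $x$.

A superscript $i$ restricts these counts to records of level $i$. With $Z_i(\lambda)=\{\min(\lambda,c)<i\}$, we have

$$R^i_\lambda=\mathrm{step}^{(\lambda^{-1}(i),\,Z_i(\lambda))}.\tag{1}$$

We call $\lambda$ a *level map of* a certificate $r$ if (S1) holds with $l=\lambda(x)$ on $\operatorname{dom}\lambda$ and (S2) holds elsewhere. Every certificate has one, obtained by taking the least $l$ wherever (S1) holds. The next lemma restates the decomposition of Takisaka, Qing and Zhang [13].

**Lemma 3.2.** *Every level map of a $(D,c)$-supermartingale is valid and covers $D$. Conversely, every valid level map covering $D$ is a level map of some $(D,c)$-supermartingale.*

*Proof.* Let $\lambda$ be a level map of $r$. It covers $D$ because (S2) fails on $D$. Outside $Z_i(\lambda)$ we have $r_i\ge\mathbb Xr_i$, and $r_i\ge1+\mathbb Xr_i$ where $\lambda=i$. Thus $r_i$ is a GSSM for the pair in (1), and $\rho^i_\lambda\le r_i$.

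Conversely, put $r_i=\rho^i_\lambda$, which is a GSSM for that pair. If $\lambda(x)=l<\infty$, then $x\notin Z_i(\lambda)$ for $i\le l$, which gives (S1). If $\lambda(x)=\infty$, then $x\notin D$ and $x\notin Z_i(\lambda)$ for $i\le c(x)$, which gives (S2). ∎

**Lemma 3.3.** *If $\lambda$ is the pointwise minimum of countably many level maps $\lambda_j$, then $R_\lambda\le\sum_jR_{\lambda_j}$.*

*Proof.* Let $n$ be a record for $\lambda$, and choose $j$ with $\lambda_j(s_n)=\lambda(s_n)$. Since $\lambda\le\lambda_j$, the time $n$ is a record for $\lambda_j$. ∎

To *delete* a state from a level map is to reset its value to $\infty$. A state of level $i$ has ceiling at least $i$, so deleting it does not change $Z_l$ for $l\le i$. Together with (1), this proves the following.

**Lemma 3.4.** *Deleting any set of states of level $i$ preserves the records of levels below $i$. Among the records of level $i$, it removes those at the deleted states and creates none.* ∎

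Deletion can create records of levels above $i$. Controlling these is the main task of Section 4.

### 3.2 Capacities and Recurrence

From here to the end of Section 4, the chain is countable. Let $g_i(x,y)$ be the expected number of visits to $y$ from $x$ before the first visit to $\{c<i\}$. Then $g_i(x,y)\le g_i(y,y)$ and $g_{i+1}\le g_i$.

**Definition 3.5.** For finite $I\subseteq S$ and any $E\subseteq D$, the *record capacity* is

$$\kappa(I,E)=\inf\{\rho_\lambda(I)\mid\lambda\text{ is a level map covering }E\}.$$

The chain is *$(D,c)$-recurrent* if the following hold:

- (R1) $g_{c(y)}(y,y)<\infty$ for every $y\in D$;
- (R2) $\kappa(I,E_n)\to0$ for every finite $I$ and every sequence of pairwise disjoint finite sets $E_n\subseteq D$.

For the scheme of $m$-dimensional LexGSSMs, we write $\kappa_m$ and say that the chain is *recurrent of order $m$* for $(A,B)$.

### 3.3 Comparison with Positive and Null Recurrence

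For a Streett pair and $E\subseteq A\setminus B$, let $\eta(I,E)=\sum_{x\in I}\mathbb P_x[E\text{ is visited before }B]$. Both recurrence notions of [10] have the form of Definition 3.5.

**Proposition 3.6.** *We have $\kappa_1\ge\kappa_2\ge\dots\ge\eta$. Positive recurrence is recurrence of order 1. Null recurrence is (R1) together with (R2) for $\eta$ in place of $\kappa$.*

*Proof.* A map with $m$ levels is also a map with $m+1$ levels, with the same records. If a trace visits $\operatorname{dom}\lambda$ before $B$, then a time before $B$ at which $\lambda$ is minimal is a record. This proves the inequalities.

We have $\kappa_1(I,E)=\sum_{x\in I,\,y\in E}g_1(x,y)$. A series of finite non-negative terms converges exactly when its sums over every sequence of disjoint finite blocks tend to zero. This proves the second claim.

Under null recurrence, each $y\in A\setminus B$ returns to itself before $B$ with probability less than 1, which gives (R1). Almost surely only finitely many of the $E_n$ are visited before $B$, so $\eta(I,E_n)\to0$.

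Conversely, suppose that (R1) holds and $\mathbb P_x[\mathrm{step}^{(A,B)}=\infty]=\delta>0$. Then, with probability $\delta$, infinitely many distinct states of $A$ are visited before $B$. Outside any finite set there is therefore a finite $E$ with $\eta(\{x\},E)\ge\delta/2$. Repeating this choice refutes (R2) for $\eta$. ∎

## 4 Recurrence and Lexicographic Supermartingales

We prove two facts about level maps: they can be truncated to finite domains, and finitely many states can be deleted from them. The completeness theorem then follows.

### 4.1 Level Maps with Finite Domain

Call $\lambda$ *proper* if $g_{\lambda(y)}(y,y)<\infty$ for every $y\in\operatorname{dom}\lambda$.

**Lemma 4.1.**

1. *A proper level map with finite domain is valid.*
2. *A valid level map is proper.*
3. *Assume (R1). If $\lambda$ covers $E\subseteq D$ and $\rho_\lambda(I)<\infty$, then some proper $\lambda'$ covers $E$ and has $\rho_{\lambda'}(I)=\rho_\lambda(I)$.*

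*Proof.* (1) Applying Lemma 3.3 to the one-point restrictions of $\lambda$ gives $\rho_\lambda(x)\le\sum_{y\in\operatorname{dom}\lambda}g_{\lambda(y)}(x,y)<\infty$.

(2) Suppose that $g_{\lambda(y)}(y,y)=\infty$. From $y$, the chain almost surely returns to $y$ before visiting $\{c<\lambda(y)\}$. Hence $y$ lies in a closed recurrent class $Q$ on which $c\ge\lambda(y)$. Call such a class *bad*, and put $j_Q=\min_Q\lambda$.

We have $\min(\lambda,c)\ge j_Q$ on $Q$. A trace started in $Q$ almost surely visits a state of level $j_Q$ infinitely often, and each such visit is a record. So a valid map has no bad class.

(3) On the bad classes, let $\lambda'$ equal $c$ on $E$ and $\infty$ off $E$. Elsewhere let $\lambda'=\lambda$. Then $\lambda'$ covers $E$, satisfies $\lambda'\ge\lambda$, and is proper by (R1).

Consider a trace from $I$. Until it enters a bad class, the two maps have the same records. If it enters a bad class $Q$, then almost surely it has already visited a state with $\min(\lambda,c)<j_Q$, since otherwise $\rho_\lambda(I)$ would be infinite. The two maps agree at that state, and both are at least $j_Q$ on $Q$. So neither has any further record. ∎

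**Lemma 4.2 (truncation).** *Assume (R1). Let $I\subseteq S$ and $E\subseteq D$ be finite, with $\kappa(I,E)<\varepsilon$. Then some valid level map $\lambda$ with finite domain covers $E$ and has $\rho_\lambda(I)<\varepsilon$.*

*Proof.* By Lemma 4.1(3), there is a proper $\mu$ covering $E$ with $\rho_\mu(I)<\varepsilon$. We make its level sets finite in the order $i=m,m-1,\dots,1$, preserving these three properties.

Suppose that $\mu^{-1}(l)$ is finite for all $l>i$. Take finite sets $E\subseteq K_1\subseteq K_2\subseteq\cdots$ with union $S$. Obtain $\mu_n$ from $\mu$ by deleting $\mu^{-1}(i)\setminus K_n$. Each $\mu_n$ is proper and covers $E$. By Lemma 3.4, $\rho^l_{\mu_n}\le\rho^l_\mu$ for $l\le i$.

Let $l>i$. The sets $Z_l(\mu_n)$ increase to $Z_l(\mu)$. On each trace, the first visit time to $Z_l(\mu_n)$ therefore eventually equals that to $Z_l(\mu)$. By (1), $R^l_{\mu_n}\to R^l_\mu$ pointwise.

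These variables are bounded by the number of visits to the finite set $\mu^{-1}(l)$ before $\{c<l\}$, which is integrable because $\mu$ is proper. Dominated convergence gives $\rho^l_{\mu_n}(I)\to\rho^l_\mu(I)$. Thus $\rho_{\mu_n}(I)<\varepsilon$ for large $n$, and we replace $\mu$ by such a $\mu_n$.

The final map is valid by Lemma 4.1(1). ∎

### 4.2 Deleting Finitely Many States

The next lemma is the only step that uses finite branching.

**Lemma 4.3 (deletion).** *On a finitely branching chain, deleting finitely many states from a valid level map leaves it valid.*

*Proof.* It suffices to delete one state $y$, of level $j$ say. Let $\lambda'$ be the result. For $i\le j$, Lemma 3.4 gives $\rho^i_{\lambda'}\le\rho^i_\lambda$.

Let $i>j$, and let $n$ be a record of level $i$ for $\lambda'$. Then $s_n\ne y$. If $y$ does not occur before time $n$, then $n$ is a record for $\lambda$. Otherwise, let $k<n$ be the last occurrence of $y$. The time $k$ precedes the first visit to $\{c<i\}$, and $n-k-1$ is a record of level $i$ for $\lambda$ in the shifted trace $s_{k+1}s_{k+2}\cdots$.

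Summing over $k$ and using the Markov property, we obtain

$$\rho^i_{\lambda'}(x)\le\rho^i_\lambda(x)+g_i(x,y)\,(\mathbb X\rho^i_\lambda)(y).$$

Here $g_i(x,y)\le g_j(y,y)<\infty$ by Lemma 4.1(2). The last factor is a finite sum of finite terms. ∎

### 4.3 The Completeness Theorem

**Theorem 4.4.** *For a finitely branching countable Markov chain and any scheme $(D,c)$, the following are equivalent.*

1. *A $(D,c)$-supermartingale exists.*
2. *(R1) holds, and for every finite $I$ and $\varepsilon>0$ there is a finite $K$ with $\kappa(I,D\setminus K)<\varepsilon$.*
3. *The chain is $(D,c)$-recurrent.*

*In particular, a LexGSSM of dimension $m$ exists if and only if the chain is recurrent of order $m$. The implications (2)⇒(3)⇒(1) hold for all countable chains.*

*Proof.* (1)⇒(2). By Lemma 3.2, some valid $\mu$ covers $D$. It is proper and $\mu\le c$ on $D$, so (R1) holds.

We treat the levels in the order $i=1,\dots,m$. For the current valid map $\mu$, the number $\rho^i_\mu(I)$ is the sum of a convergent series indexed by $\mu^{-1}(i)$. By Lemma 3.4, deleting finitely many states of level $i$ makes it smaller than $\varepsilon/m$ and does not affect the levels already treated. By Lemma 4.3, the map stays valid.

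After $m$ rounds, $\rho_\mu(I)<\varepsilon$ and $\mu$ covers all but finitely many states of $D$.

(2)⇒(3). All but finitely many of the disjoint sets $E_n$ lie in $D\setminus K$, and $\kappa(I,\cdot)$ is monotone.

(3)⇒(1). For every finite $I$ and $\varepsilon>0$, there is a finite $K$ such that $\kappa(I,E)<\varepsilon$ for all finite $E\subseteq D\setminus K$. Otherwise we could choose disjoint sets violating (R2) one after another.

Take finite sets $I_1\subseteq I_2\subseteq\cdots$ with union $S$. Choose such a set $K_n$ for $I_n$ and $2^{-n}$, enlarged so that $I_n\subseteq K_n\subseteq K_{n+1}$.

For $n\ge1$, Lemma 4.2 gives a valid $\lambda_n$ with finite domain that covers $D\cap(K_{n+1}\setminus K_n)$ and has $\rho_{\lambda_n}(I_n)\le2^{-n}$. Let $\lambda_0$ equal $c$ on $D\cap K_1$ and $\infty$ elsewhere. It is valid by (R1) and Lemma 4.1(1).

The map $\lambda=\min_n\lambda_n$ covers $D$. For $x\in I_k$, Lemma 3.3 gives

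$$\rho_\lambda(x)\le\sum_{n<k}\rho_{\lambda_n}(x)+\sum_{n\ge k}2^{-n}<\infty.$$

Lemma 3.2 now provides the certificate. ∎

**Corollary 4.5 (compactness).** *A finitely branching countable chain has a $(D,c)$-supermartingale if and only if, for every finite $I$, the subchain reachable from $I$ has one.*

*Proof.* Condition (R1) for $y$ depends only on the states reachable from $y$. Condition (R2) for $I$ depends only on those reachable from $I$. ∎

**Example 4.6.** Let $A=S\setminus B$ be a disjoint union of finite layers $L_0,L_1,\dots$, where every transition from $L_n$ leads into $L_{n+1}\cup B$. Give level 1 to $L_n$ and level 2 to all later layers. If $I$ meets no layer from $L_n$ on, this map has $\rho_\lambda(I)=\eta(I,L_n)$. So for these chains, null recurrence implies recurrence of order 2.

**Example 4.7.** Consider the symmetric random walk on $\mathbb Z$, with $B=\{0\}$, $A=\mathbb Z\setminus\{0\}$ and $I=\{-1,1\}$. We have $\sum_{x\in I}g_1(x,y)=2$ for every $y\ne0$. Every visit before $B$ to a state of least level is a record. Thus $\kappa_m(I,E)\ge2$ for all $m$ and all non-empty $E$, which recovers [10, Example 4.12].

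## 5 Sharpness of the Characterisation

We now show that the logical form of Theorem 4.4 is optimal and that both of its hypotheses are needed. Throughout, level maps refer to the schemes of LexGSSMs.

### 5.1 Flooding Gadgets

Let $\Gamma$ be a finite ordered rooted tree with $n$ nodes, and let $N\ge2$ be an integer. The root has depth 0. The *gadget* for $\Gamma$ has the following states.

- A node $v$ with children $v0,\dots,v(q-1)$ has *gates* $(v,0),\dots,(v,q-1)$.
- A leaf $v$ has one gate $(v,0)$.
- There is one *target* $z$.

Each gate has a *next state*. After $(v,j)$ comes $(v,j+1)$, if this exists. After the last gate of the child $vj$ comes $(v,j)$. After the last gate of the root comes $z$.

The *route* of $v$ is the resulting path from $(v,0)$ to $z$. We say that $v$ *floods* $z$, and that it floods every gate $(u,j)$ such that $v$ lies in the subtree at $uj$. All flooded states lie on the route.

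Let $\alpha(v)\in\{0,\dots,n-1\}$ be the preorder number of $v$. Define

$$\theta(z)=0,\qquad\theta(v,j)=\alpha(vj)\ \text{ for inner }v,\qquad\theta(v,0)=\alpha(v)+1\ \text{ for leaves }v.$$

For $y$ on the route of $v$, we have $\alpha(v)\ge\theta(y)$ exactly when $v$ floods $y$. Indeed, the other states on the route are the gates of $v$, and gates $(u,j')$ such that $v$ lies in the subtree at some $uj$ with $j<j'$.

Let $\pi(y)$ be $3n$ minus the number of steps from $y$ to $z$. There are fewer than $2n$ gates, so $\pi(y)>n\ge\theta(y)$.

The chain leaves $y$ with probability $N^{\theta(y)-\pi(y)}$ and otherwise stays there. On leaving a gate, it moves to the next state with probability $1/N$, and otherwise to an absorbing state $\bot$. On leaving $z$, it moves to $\bot$. We always have $\bot\in B$, while gates and targets lie outside $B$.

The *weight* of $v$ is $w(v)=N^{\alpha(v)-\pi(v,0)}\le1/N$. From $(v,0)$, a state $y$ on the route is reached with probability $N^{\pi(v,0)-\pi(y)}$. It is then visited $N^{\pi(y)-\theta(y)}$ times on average. Define the *price* of $v$ under $\lambda$ by

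$$\operatorname{pr}_\lambda(v):=w(v)\,\rho_\lambda(v,0)=\sum_yN^{\alpha(v)-\theta(y)}.\tag{2}$$

The sum ranges over the states $y\in\operatorname{dom}\lambda$ on the route that are preceded on it by no smaller level. A term is at least 1 if $v$ floods $y$, and at most $1/N$ otherwise.

**Lemma 5.1.**

1. *If $\lambda(z)\le m$ and all leaves have depth at least $m-1$, then some node of depth at most $m-1$ has price at least 1.*
2. *Let $\lambda$ equal $l$ on a set $C$ of gates, $l+1$ on $z$, and $\infty$ on the other gates. If $v$ has a gate in $C$ and floods no gate in $C$, then $\operatorname{pr}_\lambda(v)\le2n/N$.*
3. *If $\Gamma$ is a path of depth $h$, then some map with $h+2$ levels covers $z$ and gives every node price $1/N$.*

*Proof.* (1) Suppose not. Let $v_0$ be the root and $y_0=z$. Assume that $v_t$ has depth $t\le m-1$, and that $y_t\in\operatorname{dom}\lambda$ comes directly after its last gate.

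Then $v_t$ floods $y_t$, so $y_t$ is absent from the sum (2). Hence some gate $y_{t+1}=(v_t,j)$ has a smaller level than $y_t$. If $t<m-1$, then $v_t$ is not a leaf, and we continue with $v_{t+1}=v_tj$. We obtain $m\ge\lambda(y_0)>\dots>\lambda(y_m)\ge1$, which is impossible.

(2) Only gates in $C$ occur in the sum, and none of them is flooded.

(3) Number the $h+2$ states increasingly along the route of the leaf. Only the first state of each route occurs in the sum, and its term is $1/N$. ∎

We assemble gadgets as follows. Take trees $\Gamma_k$ with $n_k$ nodes, for $k\in\mathbb N$, and use $N_k=2^{k+2}n_k^2$. The weights of all nodes then sum to at most $1/2$. The bounds $2n_k/N_k$, summed over all nodes, total at most 1.

Add a family of *rays* $\sigma$, each with states $(\sigma,t)$ for $t\in\mathbb N$. Every ray state *feeds* a set of nodes, and each node is fed by at most one state of each ray. From $(\sigma,t)$, the chain moves to $(v,0)$ with probability $w(v)$ for each node $v$ that it feeds. With the remaining probability it moves to $(\sigma,t+1)$.

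The set $A$ will consist of targets. The set $B$ will be $\{\bot\}$, except in Section 5.4, where it also contains some whole rays. Almost every trace stays on a ray or ends in $\bot$, so $(A,B)$ always holds almost surely. For every level map, $\rho_\lambda$ is finite on gadget states and zero on $B$.

**Lemma 5.2.** *Let $\sigma$ be a ray outside $B$.*

1. *Suppose that $\lambda(\sigma,t)=\infty$ for all $t\ge t_0$, and let $P$ be the total price of the nodes fed by these states. Then $P/2\le\rho_\lambda(\sigma,t_0)\le P$.*
2. *If $\lambda$ is valid, then such a $t_0$ exists, and hence $P<\infty$.*

*Proof.* From any ray state, the trace stays on the ray forever with probability at least $1/2$.

(1) For each node $v$ in question, the trace leaves the ray for $(v,0)$ with probability between $w(v)/2$ and $w(v)$. The preceding ray states neither produce nor prevent records.

(2) Otherwise, let $j$ be the least finite level occurring infinitely often on the ray. Start beyond all ray states of smaller level. With probability at least $1/2$, there are infinitely many records. ∎

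### 5.2 Finitely Branching Chains

For computable chains, an input consists of programs for the transition probabilities and for membership in $A$ and $B$. An upper bound is a formula that is correct on all inputs of the stated kind.

**Theorem 5.3.** *For computable finitely branching chains, the existence of a LexGSSM of dimension $m$ is $\Pi^0_3$-complete for each $m\ge1$. The existence of a LexGSSM of some dimension is $\Sigma^0_4$-complete.*

*Proof.* *Upper bounds.* Count only the records up to time $n$ that occur before the trace leaves $\{0,\dots,n\}$. Their expected number is computable from $\lambda(0),\dots,\lambda(n)$, and it increases to $\rho_\lambda(I)$.

For finite $K$ and rational $\varepsilon$, the level maps covering $D\setminus K$ with $\rho_\lambda(I)\le\varepsilon$ therefore form an effectively closed subset of $\{1,\dots,m,\infty\}^{\mathbb N}$. By compactness, its non-emptiness is $\Pi^0_1$. A bound $g_i(y,y)\le M$ is also $\Pi^0_1$. Hence condition (2) of Theorem 4.4 is $\Pi^0_3$, uniformly in $m$. Quantifying over $m$ gives $\Sigma^0_4$.

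*Lower bounds.* Fix $m$. Let $\Gamma_{\langle d,i\rangle}$ be a path of depth $d+m$. Take one ray $(d,e)$ for each $d\in\mathbb N$ and $e\le d+m$. Its $i$-th state feeds the node of depth $e$ in $\Gamma_{\langle d,i\rangle}$.

Given a decidable $W\subseteq\mathbb N^2$ with sections $W_d$, let $A$ consist of the targets of the gadgets $\langle d,i\rangle$ with $i\in W_d$.

Suppose that $W_d$ is infinite, and that $\lambda$ covers $A$ using at most $d+m$ levels. By Lemma 5.1(1), infinitely many of the gadgets $\langle d,i\rangle$ contain a node of price at least 1. Infinitely many of these nodes have the same depth $e$. By Lemma 5.2 for the ray $(d,e)$, the map $\lambda$ is not valid.

Suppose instead that $W_d$ is finite for all $d\ge d_0$. For $d<d_0$, use the maps of Lemma 5.1(3). For $d\ge d_0$, give level 1 to the targets in $A$. Give no other state a level. By Lemma 5.2(1), this map is valid. It uses at most $d_0+m+1$ levels, and only one if $d_0=0$.

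Thus dimension $m$ suffices exactly when all $W_d$ are finite. Some dimension suffices exactly when all but finitely many $W_d$ are finite.

Every $\Sigma^0_2$ predicate is uniformly equivalent to the finiteness of a decidable set, so the first property is $\Pi^0_3$-hard. Every $\Sigma^0_4$ predicate can be written as "a $\Sigma^0_2$ predicate holds for all but finitely many $d$". This is the $\Sigma^0_3$-completeness of cofiniteness [11, Chapter IV], relativised to the halting problem. So the second property is $\Sigma^0_4$-hard. ∎

**Corollary 5.4.** $\mathrm{GSSM}\subsetneq\mathrm{PMSM}\subsetneq\mathrm{LexPMSM}$.

*Proof.* In the chains just constructed, use priority 2 on $B$, 3 on $A$, and 4 elsewhere, as in [10, Lemma 2.7]. The first three components of a PMSM form a LexGSSM. Since $B=\{\bot\}$ is absorbing, appending a zero component to a three-dimensional LexGSSM gives a PMSM.

Take $W=\{0\}\times\mathbb N$. For $m=1$, dimension 3 suffices and dimension 1 does not. For $m=3$, dimension 5 suffices and dimension 3 does not. ∎

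The proof of Theorem 4.4 also bounds how hard it is to find the levels.

**Proposition 5.5.** *If a computable finitely branching chain with decidable $A,B$ has a LexGSSM, then it has one of the same dimension with a level map computable from the halting problem. Some such chain has a LexGSSM of dimension 2, but no LexGSSM of any dimension with a computable level map.*

*Proof.* We follow the construction in (3)⇒(1), using the oracle to decide $\Pi^0_1$ statements. Search for $K_n\supseteq I_n\cup K_{n-1}$, with $K_0=\emptyset$, such that some level map covering $D\setminus K_n$ has $\rho(I_n)\le2^{-n-1}$. Search for the finite map $\lambda_n$ together with an integer bound witnessing that it is proper. Both searches succeed, by Theorem 4.4(2) and Lemma 4.2.

For $n\ge1$ we have $\rho_{\lambda_n}(I_n)<1$, so $\operatorname{dom}\lambda_n$ misses $I_n$. Each value of $\min_n\lambda_n$ is therefore determined after a known finite number of stages.

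For the second claim, let $\Gamma_{\langle e,i\rangle}$ be a path of depth $i$, and let $A$ contain all targets. Take one ray for each partial computable function $\varphi_e$, and read the outputs of $\varphi_e$ as levels, with 0 standing for $\infty$.

Suppose that $t$ is the first stage by which $\varphi_e$ has halted on all states of gadget $\langle e,i\rangle$. Then the ray state $(e,\langle i,t\rangle)$ feeds the first node of that gadget whose price (2) under $\varphi_e$ is at least 1, if there is one. In all other cases it feeds nothing. This chain is computable and finitely branching.

Each gadget has at most one fed node. Give level 1 to the gates of the fed nodes, and level 2 to all targets. This map is valid by Lemmas 5.1(2) and 5.2(1).

On the other hand, suppose that $\varphi_e$ is a level map with $m$ levels that covers $A$. By Lemma 5.1(1), ray $e$ feeds a node of price at least 1 for every $i\ge m$. By Lemma 5.2, $\varphi_e$ is not valid. ∎

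The LexPMSM maps of [10, Section 6.2] use one level per cell of a finite partition, and it is left open there whether this loses generality. Under the priorities of Corollary 5.4, such a certificate on a decidable partition truncates to a LexGSSM with a computable level map. So generality is lost, even if arbitrary finite decidable refinements are allowed.

### 5.3 Infinitely Branching Chains

**Theorem 5.6.** *There are a computable chain and a computable map $T\mapsto A_T$, from trees $T\subseteq\mathbb N^{<\omega}$ to sets of states, with the following properties.*

- *If $T$ has an infinite branch, then $(A_T,\{\bot\})$ has a LexGSSM of dimension 3.*
- *Otherwise, it has no LexGSSM of any dimension.*

*Consequently, the existence of a LexGSSM, of some dimension or of a fixed dimension $m\ge3$, is $\Sigma^1_1$-complete for computable chains. It is not a Borel property of countable Streett Markov chains.*

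*Proof.* Take rays indexed by $i\in\mathbb N$. A *labelled tree* is a finite ordered tree with a ray state $(i,t)$ attached to each node. Let $(\Gamma_k)$ effectively list every labelled tree infinitely often, and let each node be fed by its label. The weights have computable tail bounds, so the chain is computable.

Call $(t_0,\dots,t_{q-1})$ *dead* if no sequence of length $q$ in $T$ is pointwise at most this one. A labelled tree is *admissible* if every inner node $v$, with children $v0,\dots,v(q-1)$, satisfies two conditions:

- every label $(i,t)$ in the subtree at $vj$ has $i\ge j$;
- $(t_0,\dots,t_{q-1})$ is dead, where $t_j$ is the largest second coordinate of a label in that subtree.

Admissibility is decidable from $T$. Let $A_T$ consist of the targets of the admissible trees.

*Suppose that $T$ has an infinite branch $b_0b_1\cdots$.* Call $(i,t)$ *early* if $t<\max_{j\le i}b_j$, and *late* otherwise. Every inner node of an admissible tree has a child whose subtree carries only early labels. Otherwise $t_j\ge b_j$ for all $j<q$, and the sequence would not be dead.

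In the admissible trees, let $C$ consist of the gates $(v,j)$ for such children $vj$, together with the gates of the leaves. Give level 1 to the early states, level 2 to $C$, and level 3 to $A_T$. Give no other state a level.

A node of an admissible tree with a late label has a gate in $C$ and floods no gate in $C$. Nodes of inadmissible trees have price 0. By Lemmas 5.1(2) and 5.2(1), $\rho_\lambda\le1$ at late states. From an early state, the only records are visits to the finitely many early states of the same ray. So $\lambda$ is valid.

*Suppose that $T$ has no infinite branch.* Assume that a valid $\lambda$ with $m$ levels covers $A_T$. By Lemma 5.2(2), there is a function $f$ such that $\lambda(i,t)=\infty$ for $t\ge f(i)$.

We claim that for all $h$ and $i_0$, there is an admissible tree whose leaves all have depth $h$ and whose labels all have the form $(i,f(i))$ with $i\ge i_0$. For $h=0$, a single node suffices.

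For the induction step, choose such a tree $\Delta_j$ for $h$ and $\max(i_0,j)$, for every $j\in\mathbb N$. Let $t_j$ be the largest second coordinate of its labels. The sequences in $T$ bounded pointwise by $(t_j)_j$ form a finitely branching tree with no infinite branch. By König's lemma, $(t_0,\dots,t_{q-1})$ is dead for some $q\ge1$. Attaching $\Delta_0,\dots,\Delta_{q-1}$ to a root labelled $(i_0,f(i_0))$ proves the claim.

Take $h=m$. By Lemma 5.1(1), each of the infinitely many copies of the resulting tree has a node of price at least 1. Infinitely many of these nodes have the same label $(i,f(i))$. Lemma 5.2(1) gives $\rho_\lambda(i,f(i))=\infty$, a contradiction.

Finally, having an infinite branch is $\Sigma^1_1$-complete for computable trees, and complete analytic for arbitrary trees [9, Section 27.A]. The $\Sigma^1_1$ upper bound follows from Lemma 3.2, since validity is arithmetical in $\lambda$. ∎

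### 5.4 Uncountable State Spaces

A family $(B_a)_{a\in2^{\mathbb N}}$ of sets of states is *Borel* if $\{(a,x)\mid x\in B_a\}$ is Borel.

**Theorem 5.7.** *There are a chain on a standard Borel space, with at most three successors per state, and a Borel set $A$ with the following property. For every $\boldsymbol\Sigma^1_2$ set $Y\subseteq2^{\mathbb N}$, there is a Borel family $(B_a)$ such that:*

- *if $a\in Y$, then $(A,B_a)$ has a LexGSSM of dimension 2;*
- *if $a\notin Y$, then it has no LexGSSM of any dimension.*

*Conversely, for any chain on a standard Borel space and any Borel family of pairs, the parameters admitting a LexGSSM, of a fixed or of some dimension, form a $\boldsymbol\Sigma^1_2$ set.*

*Proof.* Let $\Gamma_k$ be the complete tree of depth $k$ in which the children of each inner node are indexed by the words in $\{0,1\}^k$, in lexicographic order. Let $A$ contain all targets. A ray $\sigma$ is given by:

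- a number $h\in\mathbb N$;
- for each $k$, either a blank or a node $v_k=(u_{k,1},\dots,u_{k,h})$ of depth $h$ in $\Gamma_k$;
- pairs $(\beta_l,\xi_l)\in2^{\mathbb N}\times\mathbb N^{\mathbb N}$ for $1\le l\le h$.

The state $(\sigma,k)$ feeds $v_k$, unless that entry is blank. This defines a kernel on a standard Borel space with at most three successors per state.

Choose a closed set $H$ such that

$$a\in Y\iff\exists\beta\in2^{\mathbb N}\ \forall\xi\in\mathbb N^{\mathbb N}:\ (a,\beta,\xi)\notin H.$$

Call $\sigma$ *$a$-active* if two conditions hold for every $l\le h$. First, $(a,\beta_l,\xi_l)\in H$. Second, each finite prefix of $\beta_l$ is a prefix of $u_{k,l}$ for all but finitely many non-blank $k$. Let $B_a$ consist of $\bot$ and all rays that are not $a$-active. This family is Borel.

*Suppose that $a\in Y$, with witness $\beta$.* In $\Gamma_k$, let $C$ consist of the gates $(v,\beta{\restriction}k)$ of inner nodes and the gates of leaves. Give level 1 to $C$ and level 2 to the targets. The domain is countable, so this map is measurable.

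On an active ray, every $\beta_l$ differs from $\beta$. For all but finitely many non-blank $k$, no $u_{k,l}$ equals $\beta{\restriction}k$, so $v_k$ floods no gate in $C$. By Lemmas 5.1(2) and 5.2(1), the map is valid.

*Suppose that $a\notin Y$.* Let $\lambda$ cover $A$ with $m$ levels. For each $k\ge m$, Lemma 5.1(1) gives a node $v_k$ of $\Gamma_k$ with depth below $m$ and price at least 1.

By compactness, there is an infinite set of indices $k$ along which the depth is a constant $h$ and each $u_{k,l}$ converges to some $\beta_l$. Make all other entries blank. Since $a\notin Y$, there are $\xi_l$ with $(a,\beta_l,\xi_l)\in H$. These data form an active ray that feeds infinitely many nodes of price at least 1. By Lemma 5.2, $\lambda$ is not valid.

*Upper bound.* We use two facts. Borel sets have a coanalytic set of codes, on which membership is both analytic and coanalytic [9, Theorem 35.5]. For an analytic set, the relation "its section at $x$ has $\mu$-measure greater than $q$" is analytic in $(\mu,x,q)$ [9, Theorem 29.26].

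A level map is given by $m+1$ codes. That they define a level map covering $D$ is a coanalytic condition. On codes, "$n$ is a record" agrees with an analytic relation. By the second fact, so does "$\rho_\lambda(x)=\infty$". Hence validity is coanalytic. Quantifying over the codes, and over $m$ if it is free, gives a $\boldsymbol\Sigma^1_2$ condition. ∎

**Remark 5.8.** Positive and null recurrence assert a Borel condition for every initial state. Every criterion of that form is coanalytic, even if it quantifies over initial distributions. By Theorems 5.6 and 5.7, no such criterion characterises LexGSSMs once either hypothesis of Theorem 4.4 is dropped.

Corollary 4.5 also fails for uncountable chains. Take $H$ to be the whole space, so that there is no LexGSSM. Any countable invariant subchain involves only countably many sequences $\beta_l$. Choosing $\beta$ different from all of them gives that subchain a LexGSSM of dimension 2.

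## 6 Related Work

*Supermartingales for ω-regular properties.* The certificates studied here, and the question of their exact power, come from Kura and Unno [10], building on [2] and on Jurdziński's progress measures [7]. Their two completeness theorems hold on arbitrary measurable spaces. Section 5 shows why the intermediate classes cannot be treated in the same generality. The rules of [1] are complete for almost-sure satisfaction on countable chains, whereas our theorem identifies what the lexicographic rules can prove.

*Lexicographic ranking supermartingales.* These were introduced by Agrawal, Chatterjee and Novotný [3]. The closest work to ours is [13], to which the content of Lemma 3.2 is due. Lemma 3.3 is a pathwise counterpart of the familiar device of adding ranking functions in lexicographic synthesis [3, 4]. To our knowledge, the capacity criterion and the complexity classification are new.

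*Complexity and descriptive set theory.* Kaminski and Katoen [8] classified termination properties in the arithmetical hierarchy. In particular, they showed that positive almost-sure termination on all inputs is $\Pi^0_3$-complete, which corresponds to the case $m=1$ of Theorem 5.3.

Definition 3.5 is modelled on the exhaustive ideal of a submeasure, as in Solecki's description of analytic P-ideals [12]. Using $\boldsymbol\Sigma^1_2$-completeness to exclude a characterisation follows Todorčević and Vidnyánszky [14]. The convergent-subsequence coding in Theorem 5.7 was inspired by the complexity results of Grebík and Hrušák on tall ideals [6], which build on [5].

## 7 Conclusions and Future Work

On finitely branching countable chains, LexGSSMs, PMSMs and LexPMSMs of prescribed dimensions are sound and complete for recurrence properties defined by record capacities. For LexGSSMs, the criterion has optimal arithmetical complexity, and neither hypothesis on the chain can be removed.

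Three questions remain open. We have not determined the complexity of dimension 2 for countable chains with infinite branching. Our lower bounds use states outside $A\cup B$, so they do not directly apply to termination. Finally, we do not know whether Theorem 4.4 has an analogue for Markov decision processes.

## References

[1] A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134, 2026.

[2] A. Abate, M. Giacobbe, D. Roy. Stochastic omega-regular verification and control with supermartingales. CAV 2024.

[3] S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018.

[4] C. Alias, A. Darte, P. Feautrier, L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. SAS 2010.

[5] H. Becker, S. Kahane, A. Louveau. Some complete $\Sigma^1_2$ sets in harmonic analysis. *Trans. Amer. Math. Soc.* 339, 1993.

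[6] J. Grebík, M. Hrušák. No minimal tall Borel ideal in the Katětov order. *Fund. Math.* 248, 2020. arXiv:1708.05322.

[7] M. Jurdziński. Small progress measures for solving parity games. STACS 2000.

[8] B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. MFCS 2015. arXiv:1506.01930.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[10] S. Kura, H. Unno. A hierarchy of supermartingales for ω-regular verification. *Proc. ACM Program. Lang.* 10 (PLDI), Article 179, 2026. arXiv:2512.00270.

[11] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[12] S. Solecki. Analytic ideals and their applications. *Ann. Pure Appl. Logic* 99, 1999.

[13] T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.

[14] S. Todorčević, Z. Vidnyánszky. A complexity problem for Borel graphs. *Invent. Math.* 226, 2021.
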